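\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}

\newtheorem{proposition}{\large Proposition}
\newtheorem{corollary}[proposition]{\large Corollary}

\begin{document}
\title{Stretched exponential moments and Robbins' problem of optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gnedin and Iksanov showed that if one of $n$ uniform observations is selected so that a power moment of its {\it rank} stays bounded, then so does the same moment of $n$ times its {\it value}. We ask how fast a loss function $q$ may grow if this is to remain true. We give the answer when $\log q$ is concave and varies smoothly with index less than one. For arbitrary selections, and equally for arbitrary stopping rules, the exact condition is $\log q(r)=O(r^{1/3})$. For the stopping rule that minimises the expected loss of the rank, the exact condition is an integral test. The loss $q(r)=\exp\sqrt{\gamma r\log(1+r)}$ passes this test if and only if $\gamma<8/5$.
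\end{abstract}

\paragraph{1.} Let $X_1,\dots,X_n$ be iid uniform $[0,1]$ variables, revealed one at a time, with ranks $R_j=\#\{i:X_i\le X_j\}$. Given a strictly increasing loss $q$, let $\tau_n$ be the stopping time that minimises $\ex q(R_\tau)$, and let $v_n$ be the minimum. The case $q(r)=r$ is Robbins' problem \cite{Br}. There a computer-assisted proof now gives $2.303<\lim v_n<2.3083$ \cite{GS}, but $\tau_n$ still has no explicit description. It depends on all past observations, even in the limit \cite{Gn}.

Assaf and Samuel-Cahn \cite{AS} conjectured that $n\ex X_{\tau_n}$ is bounded in Robbins' problem. Gnedin and Iksanov \cite{GI} confirmed this by proving, for $q(r)=r^p$ and any random indices $\sigma_n\in\{1,\dots,n\}$, that
\begin{equation}\label{impl}
\limsup_n \ex q(R_{\sigma_n})<\infty\quad\Longrightarrow\quad \limsup_n \ex q(nX_{\sigma_n})<\infty .
\end{equation}
They used a bound for a random walk at an arbitrary random time, a subject also studied in \cite{HPS}. For the linear loss, further relations between the rank, the value and the time of the optimal choice appear in \cite{GC}. The optimal threshold near the horizon is, according to \cite{GS}, treated in \cite{He}.

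The argument in \cite{GI} needs $q(2x)=O(q(x))$. Yet $v_n$ stays bounded for much larger losses, such as $\exp(r^a)$ with $a<1$ \cite{Gn}. Whether \eqref{impl} survives for these does not seem to have been asked. We show that it breaks down, and that it does so at different growth rates for general rules and for the optimal one.

Throughout, $q=e^\phi$, where $\phi\in C^2[0,\infty)$ is concave, $\phi(0)=0$, $\phi'>0$ and
\begin{equation}\label{ass}
\lim_{x\to\infty}\frac{x\phi''(x)}{\phi'(x)}=a-1\qquad\mbox{for some }a\in[0,1).
\end{equation}
This covers $(1+r)^p$, and also $\exp(r^a)$ after a harmless change on $[0,1)$.

\begin{proposition}\label{all}
The following are equivalent:
\begin{itemize}
\item[\rm(i)] \eqref{impl} holds for all random indices $\sigma_n$, however they depend on the sample;
\item[\rm(ii)] \eqref{impl} holds for all stopping times $\sigma_n$;
\item[\rm(iii)] $\phi(x)=O(x^{1/3})$ as $x\to\infty$.
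\end{itemize}
\end{proposition}

Our main result concerns the optimal rule. Put
$$J(x)=\phi(x)\phi'(x)+\tfrac12\,x\,\phi'(x)^2 .$$

\begin{proposition}\label{opt}
The sequence $v_n=\ex q(R_{\tau_n})$ is bounded. The sequence $\ex q(nX_{\tau_n})$ is bounded if
\begin{equation}\label{test}
\int_1^\infty e^{J(x)}\,\frac{dx}{x^2}<\infty,
\end{equation}
and tends to infinity otherwise.
\end{proposition}

\begin{corollary}\label{cor}
For $q(r)=\exp(r^a)$, $0<a<1$, the implication \eqref{impl} holds for all stopping times if and only if $a\le 1/3$, and for $\tau_n$ if and only if $a\le1/2$. For $q(r)=\exp\sqrt{\gamma r\log(1+r)}$, $\gamma>0$, it holds for $\tau_n$ if and only if $\gamma<8/5$. At $\gamma=8/5$ we have $\ex q(nX_{\tau_n})\asymp\log n$.
\end{corollary}

\noindent To reach $\tau_n$ without computing it, we weight the sample by the optimal loss. Under the new law the selected value has density of order $x^{-2}$. The number of observations below it falls short of $x$ by about $\phi(x)$, because the rule has not stopped earlier, and fluctuates with variance about $x$. These two effects produce the two terms of $J$.

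\paragraph{2.} We begin with a comparison to a problem in which only values matter. Put $Z_j=nX_j$, $\cF_k=\sigma(Z_1,\dots,Z_k)$ and
$$N_k(x)=\#\{j\le k: Z_j\le x\},\qquad t_k=k/n,\qquad s_k=1-t_k .$$
Let $V_k$ be the minimum of $\ex[q(R_\tau)\,|\,\cF_k]$ over stopping times $\tau>k$, so that $V_0=v_n$.

Unless stated otherwise, $a>0$ and $n$ is large. The positive constants $c,C,\delta$ may change from line to line, $\delta$ being small. They depend on $\phi$ and on a number $\epsilon\in(0,1/10]$, fixed in paragraph 8. By \eqref{ass}, $\phi'$ is regularly varying, $x\phi'(x)\asymp\phi(x)$ and $x\phi''(x)=O(\phi'(x))$. We use Karamata's theorem \cite{BGT} without comment. By concavity, $\phi$ is subadditive and $\phi(x)/x$ is nonincreasing.

Let $K=e^{\phi'(0)}$. If $B$ is binomial with mean $\mu$ and $u\ge0$, then
\begin{equation}\label{bin}
c\,q(u+\mu)\le \ex q(u+B)\le \min\big\{q(u+K\mu),\ q(u+\mu)e^{K\mu\phi'(u+\mu)^2}\big\}.
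\end{equation}
The lower bound holds because the median of $B$ is at least $\mu-1$. For the upper bounds, replace $\phi$ by its tangent at $u+K\mu$ or at $u+\mu$, and use $\ex e^{\eta B}\le\exp(\mu(e^\eta-1))$.

Define deterministic levels $\beta_0<\dots<\beta_n=n$ by
$$F(\beta_k)=n-k,\qquad F(y)=\int_y^n\frac{\phi'(z)}{\Lambda(z)}\,dz,\qquad \Lambda(z)=-\log(1-z/n).$$
Let $\kappa$ be the last $k$ with $\beta_k\le(1-\epsilon)n$. When an index $k$ is under discussion we write
$$\beta=\beta_k,\qquad \theta=\phi'(\beta_k),\qquad u\approx u'\ \mbox{ for }\ u=u'(1+O(\beta^{-\delta})).$$

Since $z/n\le\Lambda(z)\le z/(n-z)$, we have $\beta_0\ge c$ and $F(y)\le Cn\phi'(y)$ for $y\ge c$. Moreover, $F(y)\asymp n\phi'(y)$ if also $y\le(1-\epsilon/2)n$. In particular $s_k\le C\theta$, and $\beta_k\le C$ for $k\le 3n/4$. The identity $\int_{\beta_k}^{\beta_{k+1}}\phi'/\Lambda=1$ gives
\begin{equation}\label{step}
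\log\frac{\beta_{k+1}}{\beta_k}=\frac{1+O(\beta^{-\delta}+\beta/n)}{n\theta}\asymp\frac1{n\theta}\qquad(k\le\kappa),
\end{equation}
which tends to $0$ uniformly as $n\to\infty$. The same identity gives, for nondecreasing $f\ge0$ and $k\le n$,
\begin{equation}\label{sums}
\frac1n\sum_{j<k}f(\beta_j)\le\int_0^{\beta}f(z)\phi'(z)\frac{dz}z,\qquad
\frac1n\sum_{j<k}\beta_j\ge\Big(1-\frac\beta n\Big)\phi(\beta)-C .
\end{equation}

Let $U_m(\lambda)$ be the minimum of $\ex[q(Z_\sigma)^\lambda]$ over stopping times $\sigma\le m$. This is a problem of Moser's type \cite{Mo}.

\begin{proposition}\label{moser}
For fixed $\lambda>0$ and all $k<n$, $\log U_{n-k}(\lambda)\le C_\lambda\phi(\beta)$. If $k\le\kappa+1$, $\beta$ is large and $\lambda\approx1$, then $\log U_{n-k}(\lambda)\approx\phi(\beta)$.
\end{proposition}
\begin{proof}
The estimates below are uniform for $\lambda$ in compact subsets of $(0,\infty)$. Write $U_m(\lambda)=q(y_m)^\lambda$, with $y_0=n$. Backward induction reads
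$$\lambda\big(\phi(y_m)-\phi(y_{m+1})\big)=\Lambda\big(y_m-\ell(y_m)\big),\qquad \ell(y)=\int_0^y\Big(\frac{q(x)}{q(y)}\Big)^\lambda dx .$$
For $y\ge1$ we have $c\le\ell(y)\le1/(\lambda\phi'(y))$, and hence $\Lambda(y-\ell(y))\le C\log(2+y)$. Put $\alpha=a/3$. It follows that $\ell(y_m)$ and $y_m-y_{m+1}$ are both at most $y_m^{1-2\alpha}$ when $y_m$ is large. If also $y_m\le n-n^{1-\alpha}$, the bound $(\log\Lambda)'(z)\le n/(z(n-z))$ yields
$$\lambda\big(F(y_{m+1})-F(y_m)\big)=1+O(y_m^{-\alpha}).$$
Each step with $y_m>n-n^{1-\alpha}$ lowers $\lambda\phi(y_m)$ by at least $1$. So the number of such steps is $O(n^{1-\alpha}\phi'(n))$, and so is the value of $F$ after the last of them.

Summing, we find that for large $y\le(1-\epsilon/2)n$
$$\min\{m:y_m\le y\}=\lambda F(y)\big(1+O(y^{-\alpha})\big).$$
In this range $-(\log F)'(y)\ge c/y$. Taking $y=\beta(1\pm\beta^{-\delta})$ with $\delta$ small enough gives the second claim. Taking $y=C\beta$ gives the first, which is trivial if $C\beta>n/2$.
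\end{proof}

The link with ranks is as follows. If $d\ge0$ and the inequality on the left holds for all $x\in[0,n]$, then
\begin{align}
N_k(x)\le\lambda x+d,\quad\lambda\ge1\quad&\Longrightarrow\quad V_k\le q(d+1)\,U_{n-k}(\lambda+Ks_k),\label{up}\\
N_k(x)\ge\lambda x-d,\quad0<\lambda\le1\quad&\Longrightarrow\quad V_k\ge U_{n-k}(\lambda)/q(d).\label{low}
\end{align}
For \eqref{low}, note that $\lambda\phi(Z_\tau)\le\phi(R_\tau)+\phi(d)$. For \eqref{up}, apply to $Z_{k+1},\dots,Z_n$ the rule attaining $U_{n-k}(\lambda+Ks_k)$, whose thresholds are deterministic. Given its stopping time and stopped value $x$, the other new observations are independent, and each lies below $x$ with probability at most $x/n$. Now use \eqref{bin}. A related comparison for the linear loss is Lemma 2 of \cite{GS}.

Following the idea of \cite{GI}, take $\lambda=2$ and $d=\sup_x(N_n(x)-2x)$ in \eqref{up}. Chernoff's bound, summed over integer levels, gives $\pr(d>u)\le Ce^{-u}$. Hence
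\begin{equation}\label{bdd}
\ex V_k\le C\qquad(k\le3n/4).
\end{equation}
In particular $1\le v_n\le C$. By comparison with a larger loss, $v_n$ is also bounded when $a=0$.

\paragraph{3.} We now prove Proposition \ref{all}, allowing $a=0$. Assume (iii), and let $H$ be the largest integer $y\in[0,n]$ with $N_n(y)\le y-\lambda y^{2/3}$. By Chernoff's bound, $\pr(H=y)\le\exp(-\lambda^2y^{1/3}/2)$. So $\ex q(H+1)\le C$ if $\lambda$ is large.

If $Z_j\ge H+1$ and $y=\lfloor Z_j\rfloor$, then $R_j>y-\lambda y^{2/3}$, whence
$$\phi(R_j)\ge(1-\lambda y^{-1/3})\phi(y)\ge\phi(Z_j)-C.$$
Thus $q(Z_j)\le Cq(R_j)+q(H+1)$ for every $j$, and (i) follows. Clearly (i) implies (ii).

Suppose (iii) fails. Then $a\ge1/3$, and $\phi(x)^3/x\to\infty$ along a sequence of integers $x$. For these put $n=4x$, $d=\eta\sqrt{x\phi(x)}$ and $u=d\,\phi'(x)$, where $\eta$ is a small constant. Then
$$u\to\infty,\qquad u=o(\phi(x)),\qquad x\phi'(x)^2=o(u),\qquad d=o(x).$$
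By Stirling's formula, the event $\{N_{2x}(x)\le x/2-d\}$ has probability at least $cx^{-1/2}e^{-Cd^2/x}\ge q(x)^{-1/2}$. It therefore contains an event $E\in\cF_{2x}$ of probability exactly $e^{u/2}/q(x)$.

On $E$, let $\sigma_n$ be the first $j\in(2x,3x]$ with $Z_j\in(x-1,x]$. Off $E$, or if there is no such $j$, let $\sigma_n$ be the rule attaining $V_{3x}$. With $B$ binomial $(2x,1/4)$, the bounds \eqref{bin} and \eqref{bdd} give
$$\ex q(R_{\sigma_n})\le \ex V_{3x}+\pr(E)\,\ex q(x/2-d+B)\le C+e^{-u/2+o(u)} .$$
On the other hand,
$$\ex q(Z_{\sigma_n})\ge(1-e^{-1/4})\,\pr(E)\,q(x-1)\ge ce^{u/2}\to\infty.$$
Taking $\sigma_n=\tau_n$ for the remaining $n$, we see that (ii) fails. This proves Proposition \ref{all}. It also proves Proposition \ref{opt} for $a=0$, where (iii) holds and $J(x)\to0$.

\paragraph{4.} We turn to the optimal rule. Given $\cF_k$, the expected loss of accepting $Z_{k+1}=x$ is $g_k(x)=\ex q(1+N_k(x)+B)$. Here the past is held fixed and $B$ is binomial $(n-k-1,x/n)$. By \eqref{bin},
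\begin{equation}\label{g}
c\,q(N_k(x)+s_kx)\le g_k(x)\le q(1+N_k(x)+Ks_kx).
\end{equation}

For $k\le n-2$, write $V_{k+1}(x)$ for the value of $V_{k+1}$ when $Z_{k+1}=x$. Then $nV_k=\int_0^n\min\{g_k(x),V_{k+1}(x)\}\,dx$. The function $g_k$ is right-continuous and increases strictly from $q(1)$ to $q(n)$. The function $V_{k+1}(x)$ is nonincreasing and lies strictly between these bounds for $0<x<n$. So they cross at a single point $b_k\in(0,n)$. As is well known \cite{Gn}, $\tau_n$ therefore stops at the first $k+1$ with $Z_{k+1}\le b_k$, where $b_{n-1}=n$. It is almost surely unique.

We use a Doob transform by the value function, with the killing removed. Let $\Q$ be the law of $Z_1,\dots,Z_{n-1}$ under which $Z_{k+1}$, given $\cF_k$, has density
$$p_k(x)=V_{k+1}(x)\,1(x>b_k)\Big/\int_{b_k}^nV_{k+1}(z)\,dz .$$
We write $\Q[\,\cdot\,]$ for its expectation, and set
$$h_k=\frac1{nV_k}\int_0^{b_k}g_k,\qquad \Pi_k=\prod_{j<k}(1-h_j),\qquad \Gamma_k=\int_0^{b_k}q\Big/\int_0^{b_k}g_k .$$
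The normalising integral in $p_k$ equals $nV_k(1-h_k)$. Hence the density of $\Q$ on $\cF_k$ telescopes to $V_k1(\tau_n>k)/(v_n\Pi_k)$, and
\begin{equation}\label{main}
\ex q(Z_{\tau_n})=v_n\sum_{k=0}^{n-1}\Q[\Pi_kh_k\Gamma_k].
\end{equation}
In the same way, on $\{\tau_n>k\}$,
\begin{equation}\label{T}
T_k(y):=\frac{\ex[q(R_{\tau_n})1(Z_{\tau_n}>y)\,|\,\cF_k]}{V_k}\le\Q\Big[\sum_{l\ge k}\frac{\Pi_lh_l}{\Pi_k}1(b_l>y)\,\Big|\,\cF_k\Big].
\end{equation}

The function $\Delta(x)=q(x+1)/q(x)-1$ is nonincreasing and at most $\min\{K-1,K\phi'(x)\}$. Move $Z_{k+1}$ from $z>b_k$ to any $y$, and keep the rule that was optimal for $z$. The selected rank grows by at most $1$. It can grow only if the selected value exceeds $y$, and then it was at least $N_k(y)$. Therefore
\begin{equation}\label{move}
V_{k+1}(y)\le V_{k+1}(z)\big\{1+\Delta(N_k(y))\,T_{k+1}(y)|_{Z_{k+1}=z}\big\}.
\end{equation}
For the linear loss, compare Proposition 3.4 of \cite{GC}.

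Put $\bar T_k(y)=\Q[T_{k+1}(y)\,|\,\cF_k]\le1$. Integrating \eqref{move} over $(b_k,n)$ in either variable gives
\begin{equation}\label{dens}
\frac1{n+\int_0^n\Delta(N_k(z))\,dz}\le p_k(y)\le\frac{1+\Delta(N_k(y))\bar T_k(y)}{n-b_k}\qquad(y>b_k).
\end{equation}
The same integration and the definition of $b_k$ give
\begin{equation}\label{bal}
\frac{(1-b_k/n)\,g_k(x)}{1+\Delta(N_k(x))}\le V_k\le g_k(b_k)\qquad(x<b_k).
\end{equation}
Since $h_k\le1$, this implies $h_k\le2Kb_k/n$ for all $k<n$. Finally, $p_k$ is nonincreasing on $(b_k,n)$ and $\Delta(N_k(\cdot))$ is nonincreasing on $(0,n)$, so
\begin{equation}\label{cdf}
\frac{(x-b_k)^+}{n-b_k}\le\int_0^xp_k\le\frac1n\int_0^x\big(1+\Delta(N_k(y))\big)\,dy\le\frac{Kx}n .
\end{equation}

\paragraph{5.} One random variable will control the fluctuations of the sample under $\Q$. Let
$$A_k(x)=\sum_{j<k}\int_0^xp_j,\qquad M_k(x)=N_k(x)-A_k(x),$$
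and write $M_k(x,y]=M_k(y)-M_k(x)$, and similarly for $A_k$ and $N_k$.

For $k\le\kappa$, let $\Q_k$ be the law obtained from $\Q$ by multiplying each $p_j(x)$, $j<k$, by $e^{-\theta1(x\le\beta)}$ and renormalising. With $\pi_j=\int_0^\beta p_j\le K\beta/n$,
\begin{equation}\label{tilt}
e^{-\theta M_k(\beta)}=e^{\Psi_k}\frac{d\Q_k}{d\Q},\qquad \Psi_k=\sum_{j<k}\big\{\theta\pi_j+\log(1-\pi_j(1-e^{-\theta}))\big\}.
\end{equation}
Expanding the logarithm, we get
\begin{equation}\label{psi}
\tfrac12\theta^2A_k(\beta)\big(1-C\theta-C\beta/n\big)\le\Psi_k\le\tfrac12\theta^2A_k(\beta).
\end{equation}
The laws $\Q_k$ will be used only when
\begin{equation}\label{log}
J(x)=O(\log x),\qquad x\to\infty .
\end{equation}
Since $J(x)\asymp\phi(x)^2/x$, we have $J(y)\asymp J(x)$ for $y\in[x,2x]$. So \eqref{test} implies \eqref{log}.

\begin{proposition}\label{conc}
There is a constant $C_0$, depending only on $\phi$, with the following property. Let $W\ge1$ be the least number such that, for all $i<n$ and all integers $0\le x<y\le n$,
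\begin{equation}\label{W}
|M_i(x,y]|\le C_0\Big(\sqrt{A_i(x,y]\,L(y)}+L(y)\Big),\qquad L(y)=W+\log(2+y).
\end{equation}
Then $\Q(W>w)\le Ce^{-w}$. Under \eqref{log}, also $\Q_k(W>w)\le Ce^{-w}$ for all $k\le\kappa$.
\end{proposition}
\begin{proof}
We argue as in \cite{Fr}. Abbreviate $M=M_i(x,y]$ and $A=A_i(x,y]\le Ky$. For $0<\eta\le1$, $\exp(\pm\eta M-\eta^2A)$ is a supermartingale in $i$. So, outside an event of probability $2e^{-u}$, we have $|M|\le\eta A+u/\eta$ for all $i$. Take $u=5(w+\log(2+y))$, and sum over $x$, $y$ and $\eta^{-1}\in\{1,\dots,\lceil Ky\rceil\}$. Outside an event of probability $Ce^{-w}$, the best choice of $\eta$ then gives $|M|\le2\sqrt{Au}+u$.

The same argument applies under $\Q_k$, with its own compensator $A'\le CA$. The tilt changes $p_j$ by a factor $1+O(\theta)$ below $\beta$, and by a factor $1+O(\theta\beta/n)$ above $\beta$. Using \eqref{cdf}, we obtain $|A'-A|\le C\theta\sqrt{Az}$, where $z=\min(y,\beta)$. Under \eqref{log}, $\theta^2z\le z\phi'(z)^2\le C\log(2+y)$. So this difference is absorbed by enlarging $C_0$.
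\end{proof}

We shall apply \eqref{W} at non-integer points by rounding. The errors so incurred are covered by the terms displayed.

\paragraph{6.} The next two propositions hold pathwise. The first locates the optimal threshold.

\begin{proposition}\label{thr}
For all $k<n$ and $x\in[0,n]$,
\begin{align}
b_k&\le C(\beta_k+W),\label{crude}\\
t_kx-N_k(x)&\le C\big(\phi(x)+\sqrt{xL(x)}+L(x)\big).\label{def}
\end{align}
Moreover,
\begin{equation}\label{fine}
|b_k-\beta_k|\le C(\beta_k^{1-\delta}+W^4)\qquad(k\le\kappa),
\end{equation}
and $b_k\ge\beta_\kappa-C(n^{1-\delta}+W^4)$ for $k>\kappa$.
\end{proposition}
\begin{proof}
The claims about $b_{n-1}=n$ are trivial, so in dealing with $b_k$ we let $k\le n-2$. By \eqref{cdf} and \eqref{W}, $N_k(x)\le C(x+W)$. Hence \eqref{up} and Proposition \ref{moser} give $V_{k+1}(x)\le q(C(\beta+W))$ for all $x$. By \eqref{g},
$$N_k(x)+s_kx\le C(\beta+W)\qquad(x<b_k).$$
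For $k\le3n/4$ this gives $b_k\le CW$. For larger $k$, \eqref{cdf} and \eqref{W} then give $N_k(x)\ge x/4-CW$, and \eqref{crude} follows.

By \eqref{cdf}, \eqref{crude} and \eqref{sums},
\begin{equation}\label{area}
t_kx-A_k(x)\le\frac1n\sum_{j<k}\min(b_j,x)\le C(\phi(x)+W).
\end{equation}
Together with \eqref{W}, this proves \eqref{def}.

For $y>W$, \eqref{def} gives $N_j(y)\ge y(t_j-C(W/y)^\delta)$. So $N_j(y)\ge\sqrt y$ for all but a proportion $C(W/y)^\delta$ of the indices $j$. As $\Delta$ is bounded, it follows that for all $y\in(0,n]$
\begin{equation}\label{Dbar}
\frac1n\sum_{j<n}\Delta(N_j(y))\le C(W/y)^\delta .
\end{equation}
Combining this with \eqref{cdf}, \eqref{area} and \eqref{W}, we obtain
\begin{equation}\label{lln}
|A_k(x)-t_kx|+|N_k(x)-t_kx|\le C(W^\delta x^{1-\delta}+W).
\end{equation}

In proving the last two claims we may assume, by \eqref{crude}, that $\beta$ is large and $W\le\beta^{1/4}$. Then \eqref{lln} and $s_k\le C\theta$ give $|N_k(x)-x|\le C(\beta^{-\delta}x+\sqrt\beta)$. By \eqref{g}, $\log g_k(x)\approx\phi(x)$ for $x\ge\beta/2$. If $k\le\kappa$, then \eqref{up}, \eqref{low} and Proposition \ref{moser} give $\log V_{k+1}(x)\approx\phi(\beta)$, uniformly in $x$. The crossing point therefore satisfies $b_k\approx\beta$. If $k>\kappa$, use $U_{n-k-1}\ge U_{n-\kappa}$ in \eqref{low} to get the lower bound in the same way.
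\end{proof}

\paragraph{7.} Put $\zeta=C_1e^{\sqrt W}$, where $C_1$ is a large constant. Call $k$ {\it regular} if $k\le\kappa$ and $\beta_k\ge\zeta$. For such $k$ the level $\beta$ is large, $W\le\log^2\beta$ and $b_k\approx\beta$. By \eqref{area}, \eqref{fine} and \eqref{sums},
\begin{equation}\label{Dup}
D_k:=t_kb_k-A_k(b_k)\le\frac1n\sum_{j<k}b_j\le(1+C\beta^{-\delta})\phi(\beta).
\end{equation}

\begin{proposition}\label{haz}
For regular $k$,
\begin{gather}
1-C\beta^{-\delta}\le n\theta h_k\le1+C(\beta^{-\delta}+\beta/n),\label{h}\\
\log\Gamma_k=(1+O(\beta^{-\delta}))\,\theta D_k-\theta M_k(\beta)+O(1+\beta^{-\delta}J(\beta)).\label{Gam}
\end{gather}
\end{proposition}
\begin{proof}
Write $b=b_k$. By \eqref{fine}, $b_j\le(1-\epsilon/2)n$ for $j\le k$. Also $b_j<\beta/2$ whenever $\beta_j\le\beta/4$, which is the case for at least $n-F(\beta/4)\ge n(1-C\theta)$ indices $j$. Summing \eqref{dens} and using \eqref{Dbar} and \eqref{Dup}, we get
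$$\sum_{j<k}p_j(x)\approx1\qquad(\beta/2\le x<n).$$
So, for $\beta/2\le x<y\le\min(2\beta,n)$, \eqref{W} gives
\begin{equation}\label{loc}
A_k(x,y]\approx y-x,\qquad |M_k(x,y]|\le C(1+\sqrt{y-x})\log^2\beta .
\end{equation}

We claim that
\begin{equation}\label{expo}
g_k(b-u)\approx g_k(b)e^{-\theta u}\qquad(0\le u\le\theta^{-1}\log^2\beta).
\end{equation}
Let $x=b-u$. By \eqref{lln} and \eqref{loc}, $r:=1+N_k(x)\approx\beta$ and $\theta N_k(x,b]=\theta u+O(\beta^{-\delta})$. Let $B$ and $B'$ count how many of $n-k-1$ fresh uniform observations fall in $(0,x]$ and in $(x,b]$. Then
$$g_k(x)=\ex q(r+B),\qquad g_k(b)=\ex q(r+B+N_k(x,b]+B').$$
Given $B$, the variable $B'$ is binomial with mean at most $Cs_ku\le C\theta u$. By concavity,
$$g_k(b)\le g_k(x)\exp\{\phi'(r)N_k(x,b]+C\theta^2u\},$$
which is one half of \eqref{expo}. For the other half, drop $B'$ and restrict to the event $B\le\beta\sqrt\theta$. There $\phi'\approx\theta$ between $r+B$ and $r+B+N_k(x,b]$. The restriction is negligible: since $\ex B\le C\theta\beta$,
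$$\ex[q(r+B);B>\beta\sqrt\theta]\le q(r)\,e^{-\beta\sqrt\theta}\,\ex(eK)^B\le g_k(x)\,e^{C\theta\beta-\beta\sqrt\theta}.$$
This proves \eqref{expo}.

By \eqref{expo} and monotonicity, $\int_0^bg_k\approx g_k(b)/\theta$. Now \eqref{bal}, with $x=b-1$, gives \eqref{h}.

Likewise $\int_0^bq\approx q(b)/\theta$, so $\Gamma_k\approx q(b)/g_k(b)$. We have $N_k(b)+s_kb=b-D_k+M_k(b)\approx\beta$. Hence \eqref{bin} and the mean value theorem give
$$\log\Gamma_k=(1+O(\beta^{-\delta}))\,\theta\,(D_k-M_k(b))+O(1+\beta\theta^3).$$
By \eqref{loc} and \eqref{W}, $M_k(b)=M_k(\beta)+O(\beta^{1/2-\delta})$ and $M_k(\beta)=O(\sqrt\beta\log\beta)$. Since $\beta\theta^2\le2J(\beta)$ and $\theta\sqrt\beta\le1+J(\beta)$, this yields \eqref{Gam}.
\end{proof}

Compare \eqref{h} with \eqref{step}. Summed over regular $k$, the differences between $-\log(1-h_k)$ and $\log(\beta_{k+1}/\beta_k)$ have total absolute value at most $C\int_1^n(z^{-\delta}+z/n)z^{-1}dz\le C$. Thus $\Pi_k/\Pi_j\asymp\beta_j/\beta_k$ for regular $j\le k$. As $\Pi_k$ is nonincreasing and $\beta_\kappa\asymp n$,
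\begin{equation}\label{surv}
\Pi_k/\Pi_j\le C(\beta_j+\zeta)/\beta_k\qquad\mbox{for all }j\le k<n .
\end{equation}
If $W\le w$, then \eqref{crude} gives $h_j\le2Kb_j/n\le C_w/n$ before the first regular index. So, for fixed $w$ and large $n$,
\begin{equation}\label{survlow}
\Pi_k\ge c_w/\beta_k\qquad\mbox{if $W\le w$ and $k$ is regular.}
\end{equation}

\paragraph{8.} We can now bound \eqref{main} from above. Assume \eqref{log}, so that $\phi(x)\le C\sqrt{x\log(2+x)}$. We show that
\begin{equation}\label{upper}
\ex q(Z_{\tau_n})\le C\int_1^ne^{J(x)}\,\frac{dx}{x^2}.
\end{equation}
The terms of \eqref{main} fall into three groups.

First let $k$ be regular. By \eqref{Dup} and \eqref{Gam}, $\Gamma_k\le C\exp\{\theta\phi(\beta)-\theta M_k(\beta)\}$, and by \eqref{lln}, $A_k(\beta)\approx\beta$. Changing the measure by \eqref{tilt} and \eqref{psi}, and using \eqref{h}, \eqref{surv} and Proposition \ref{conc}, we obtain
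$$\Q[\Pi_kh_k\Gamma_k;\,k\mbox{ regular}]\le\frac{Ce^{J(\beta)}}{n\theta\beta}\,\Q_k[\zeta]\le\frac{Ce^{J(\beta)}}{n\theta\beta}.$$
By \eqref{step}, \eqref{log} and $|J'(x)|\le CJ(x)/x$,
\begin{equation}\label{riem}
\frac{e^{J(\beta)}}{n\theta\beta}\asymp\int_{\beta_k}^{\beta_{k+1}}e^{J(x)}\,\frac{dx}{x^2}.
\end{equation}
So these terms obey \eqref{upper}.

Next take the terms with $\beta_k\le2\zeta$. By \eqref{g} and concavity,
\begin{equation}\label{ratio}
\log\frac{q(x)}{g_k(x)}\le C+\frac{\phi(x)}x\,(t_kx-N_k(x))^+ .
\end{equation}
The last factor is at most $x$, and so by \eqref{def} it is at most $C\sqrt{xL(x)}$. The right side of \eqref{ratio} is therefore at most
$$C+C\sqrt{L(x)\log(2+x)}\le W/4+C\log(2+x).$$
With \eqref{crude} and $h_k\le2Kb_k/n$, this gives $h_k\Gamma_k\le Cn^{-1}\zeta^Ce^{W/4}$. These terms contribute at most $C\Q[\zeta^Ce^{W/4}]\le C$ in total.

There remain the terms with $k>\kappa$, on the event that $\kappa$ is regular. Here $b_k\ge(1-2\epsilon)n$ by Proposition \ref{thr}. Since $q$ increases,
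$$\Gamma_k\le\epsilon^{-1}\sup_{x\ge(1-3\epsilon)n}q(x)/g_k(x).$$
Let $x\ge(1-4\epsilon)n$. By \eqref{cdf},
$$\int_x^np_j-\frac{n-x}n\le\min\Big\{1,\frac{4\epsilon b_j}{n-b_j}\Big\}.$$
If $\beta_j\le(1-\sqrt\epsilon)n$, then $n-b_j\ge\sqrt\epsilon\,n/2$. By \eqref{Dup}, the sum of the right side over these $j$ is at most $9\sqrt\epsilon\,\phi(n)$. The number of other $j<n$ is at most $F((1-\sqrt\epsilon)n)\le\sqrt\epsilon\,\phi(n)$. Hence
$$A_k(x,n]\le t_k(n-x)+10\sqrt\epsilon\,\phi(n)\le5\epsilon n .$$
Since $L(n)\le2\log^2n$, \eqref{W} now gives, for large $n$,
$$t_kx-N_k(x)=N_k(x,n]-t_k(n-x)\le C_2\sqrt{\epsilon nL(n)}.$$
By \eqref{ratio}, $\log\Gamma_k\le C+C_3\sqrt\epsilon\,L(n)$. The constants $C_2$ and $C_3$ do not depend on $\epsilon$, and we fix $\epsilon$ so that $C_3\sqrt\epsilon\le1/4$. Then $\Gamma_k\le Cn^{1/4}e^{W/4}$, while $\sum_{k>\kappa}\Pi_kh_k\le\Pi_\kappa\le C\zeta/n$ by \eqref{surv}. These terms contribute $O(n^{-3/4})$.

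This proves \eqref{upper}, and with it the sufficiency of \eqref{test}.

\paragraph{9.} For the lower bound we have to reverse \eqref{Dup}. That is, we must show that the weighting adds too few observations to make up for the missing ones. Let $\zeta^*=\max_j\Q[\zeta\,|\,\cF_j]$. By Doob's inequality, each $\Q$-moment of $\zeta^*$ is bounded in $n$.

The sum in \eqref{T} is at most $\Pi_l/\Pi_k$, where $l\ge k$ is the first index with $b_l>y$. For this index $y\le C(\beta_l+W)$ by \eqref{crude}. So \eqref{surv} yields
\begin{equation}\label{Tb}
\bar T_j(y)\le\min\{1,\,C(\beta_j+\zeta^*)/y\}.
\end{equation}

Fix $w$ so that the probabilities in Proposition \ref{conc} are at most $1/4$. Consider $k$ with $\beta$ large and $\beta\le\sqrt n$, and let
$$G=\{W\le w,\ \zeta^*\le\beta^{a/2}\}.$$
On $G$ the index $k$ is regular, and $b_j\le2\beta$ for $j\le k$. By \eqref{dens},
$$D_k\ge\frac1n\sum_{j<k}\min(b_j,b_k)-C-\frac2n\sum_{j<k}\int_0^{2\beta}\Delta(N_j(y))\bar T_j(y)\,dy .$$
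The first term is at least $(1-C\beta^{-\delta})\phi(\beta)$, by \eqref{fine} and \eqref{sums}. If $\beta_j\le\beta^{a/2}$, the integral is $O(\beta^{a/2}\log\beta)$ by \eqref{Tb}. The other indices $j$ have $s_j=O(\beta^{-\delta})$, so there are $O(n\beta^{-\delta})$ of them. For these, \eqref{def} gives $N_j(y)\ge y/4-C$, and the integral is $O(\phi(\beta))$.

Thus $D_k\approx\phi(\beta)$ on $G$. By Proposition \ref{haz} and \eqref{survlow},
\begin{equation}\label{lowterm}
\Pi_kh_k\Gamma_k\ge\frac c{n\theta\beta}\exp\big\{\theta\phi(\beta)-\theta M_k(\beta)-C\beta^{-\delta}J(\beta)\big\}\qquad\mbox{on }G .
\end{equation}

Suppose first that \eqref{log} holds. Each factor of $d\Q_k/d\Q$ has conditional second moment at most $1+C\theta^2\beta/n$, so $\Q[(d\Q_k/d\Q)^2]\le\beta^C$. By the Cauchy--Schwarz inequality and the moment bounds on $\zeta^*$, we get $\Q_k(G)\ge1/2$ for large $\beta$. Then \eqref{lowterm}, \eqref{tilt} and \eqref{psi} give $\Q[\Pi_kh_k\Gamma_k]\ge ce^{J(\beta)}/(n\theta\beta)$. Summing by \eqref{riem}, and using $q\ge1$ to cover a bounded initial range, we arrive at
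\begin{equation}\label{lower}
\ex q(Z_{\tau_n})\ge c\int_1^{\sqrt n}e^{J(x)}\,\frac{dx}{x^2}.
\end{equation}
This tends to infinity if \eqref{test} fails.

Suppose finally that \eqref{log} fails, and take $\epsilon=1/10$. We have $\Q(G)\ge1/2$ for large $\beta$, and $\theta\phi(\beta)\ge\frac23J(\beta)$. On $G$, \eqref{W} gives $\theta M_k(\beta)\le C\sqrt{J(\beta)\log\beta}$. Hence there are arbitrarily large $x$ such that the exponent in \eqref{lowterm} exceeds $2\log\beta$ whenever $\beta\in[x,2x]$. Summing over these $k$ by \eqref{step} gives $\liminf_n\ex q(Z_{\tau_n})\ge cx$. This completes the proof of Proposition \ref{opt}.

Corollary \ref{cor} follows from Propositions \ref{all} and \ref{opt} by computing $J$. For $\phi(x)=x^a$ we have $J(x)=(a+a^2/2)x^{2a-1}$. For $\phi(x)=\sqrt{\gamma x\log(1+x)}$,
$$J(x)=\Big(\frac\gamma2+\frac\gamma8\Big)\log x+O(1),$$
so \eqref{test} holds exactly when $\gamma<8/5$. At $\gamma=8/5$ the bounds \eqref{upper} and \eqref{lower} are both of order $\log n$.

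\end{document}
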